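# A Sharp eD/K Threshold for Sublinear-Time MAP Inference in Customized DPPs, under SETH and for Large Sets with K ≤ D/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A customized determinantal point process (DPP) re-weights the $D$ features of $N$ items separately for each user. Han and Gillenwater (2020) proposed indexing the items once, so that a set of $K$ items with large determinant can be found for each user in time sublinear in $N$. We determine the best worst-case guarantee of any such method, including its leading constant, when $K$ is large and at most $D/2$. A fixed pool of $O(D^2)$ items approximates every user's optimum within a factor $(eD/K)^K$. We prove that, under the randomized Strong Exponential Time Hypothesis (SETH), no data structure with polynomial preprocessing and $O(N^{1-\delta})$ query time achieves $((1-\varepsilon)eD/K)^K$. This holds even for 0/1 diagonal customizations, whenever $2K\le D\le N^{1/C}$ and $K\ge (D/K)^C\log N$, where $C$ depends on $\varepsilon$, $\delta$ and the preprocessing exponent. For fixed pools we prove a corresponding bound unconditionally. We also show that, when users are served in batches, the condition $K\ge (D/K)^C\log N$ is necessary up to the value of $C$.

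## 1 Introduction

DPPs score a set of items by the squared volume that their feature vectors span, which rewards both relevance and diversity. A recommender system can personalize this score by applying a user-specific matrix $W$ to every feature vector (Gillenwater et al., 2019). The best recommendation is then the highest-scoring set of $K$ items, called the *maximum a posteriori* (MAP) set.

Scanning all $N$ items for every user is expensive. Han and Gillenwater (2020) observed that each step of the greedy MAP algorithm is a maximum inner product search (MIPS) over matrices that do not depend on the user. With a search tree of logarithmic depth, their query time is $\mathrm{poly}(D)\log N$. Their quality guarantee, however, assumes a nearly exact MIPS structure. This leaves open what quality can be guaranteed in sublinear time, by this method or any other.

One simple method uses no index. It keeps the $O(D^2)$ items of an approximate D-optimal design and discards the rest. For every $W$, this pool loses at most a factor $eD/K$ per selected item. An algorithm that reads all items for each user can lose as little as $e+o(1)$ per item (Nikolov, 2015), so one might expect a large index to land somewhere between the two.

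We show that, for large $K\le D/2$ and under SETH, it does not. Improving the per-item loss from $eD/K$ to $0.99\,eD/K$ already requires nearly linear query time (Theorem 2). The result covers every fixed ratio $D/K\ge2$, with $D$ as small as a large constant times $\log N$. It also covers ratios that grow as a small power of $N$. It applies to arbitrary randomized algorithms, and the hard users only switch features on or off. Two further results describe its scope: an unconditional version for pools (Theorem 3), and a batch algorithm that beats $eD/K$ for smaller sets (Theorem 4).

**Related work.** Without customization, it is NP-hard to approximate the MAP value within $c^K$ for some $c>1$ (Çivril and Magdon-Ismail, 2013; Di Summa et al., 2015). Nikolov's algorithm limits such results to $c\le e$, so they cannot capture a dependence on $D/K$. Theorem 1 is essentially an observation of Nikolov (2015, Section 4), together with the fact that the design does not depend on $W$. Indyk et al. (2020) study small subsets that approximately preserve all quadratic forms. They prove near-tight bounds for composable coresets, where the unknown is the remaining data rather than the user.

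The closest lower bounds concern MIPS. Abboud et al. (2017) introduced distributed PCPs, building on a protocol of Aaronson and Wigderson (2009), and Rubinstein (2018) sharpened them with algebraic geometry codes. Chen (2018) deduced that Boolean MIPS is hard to approximate within $(D/\log N)^{o(1)}$, and gave a matching batch algorithm. Boolean MIPS is a special case of our problem with $K=1$. Placing $K$ such instances in orthogonal subspaces gives per-item hardness of only $(D/(K\log N))^{o(1)}$, and nothing when $D/K\le\log N$. Our reduction starts from the same protocol. The new ingredients are a version of it whose honest answers tile the user's entire encoding, and an embedding that turns such tilings into a determinant gap with the optimal base.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $X_{JV}$ for the submatrix of $X$ with rows $J$ and columns $V$. A colon stands for all rows, and $X_V=X_{VV}$. Logarithms are natural, and $(m)_t=m(m-1)\cdots(m-t+1)$. For a symmetric matrix $X$, $e_K(X)$ is the $K$-th elementary symmetric polynomial of its eigenvalues.

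### 2.1 Customized MAP inference

The items are the columns of $B=[\boldsymbol b_1,\dots,\boldsymbol b_N]\in\mathbb R^{D\times N}$. A customization matrix $W\in\mathbb R^{D\times D}$ defines the kernel $\widehat L=B^\top W^\top WB$. For $K\le D$, let
$$\mathrm{OPT}(W)=\max_{|Y|=K}\det(\widehat L_Y).$$

**Definition 1.** A set $Y$ of size $K$ has *loss* $\alpha$ if $\det(\widehat L_Y)\ge\alpha^{-K}\,\mathrm{OPT}(W)$. A *mask* is a diagonal $W$ with entries in $\{0,1\}$. A *pool* is a subset of the items chosen before $W$ is known.

Unlike a ratio of log-determinants, loss is unchanged when $B$ or $W$ is multiplied by a nonzero scalar.

### 2.2 A fixed pool

The following guarantee is our baseline. Proofs omitted from the main text appear in the supplement.

**Theorem 1** (after Nikolov, 2015). *With $N\,\mathrm{poly}(D,\log N)$ arithmetic operations, one can compute a pool of $O(D^2)$ items with the following property. For every $W$, a subset of the pool with loss $eD/K$ can be found deterministically in $\mathrm{poly}(D)$ operations.*

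### 2.3 Hardness assumption

In the Orthogonal Vectors (OV) problem we are given two lists of $M$ vectors in $\{0,1\}^h$. We must decide whether $\langle x,y\rangle=0$ for some $x$ in the first list and $y$ in the second.

The *OV hypothesis* states that for every $\delta>0$ there is a $c_0$ such that no bounded-error randomized algorithm solves OV with $h=\lceil c_0\log M\rceil$ in time $O(M^{2-\delta})$. It follows from randomized SETH (Impagliazzo et al., 2001; Williams, 2005), and it is the only unproved assumption that we use.

## 3 Lower bound

We prove the bound in a form that lets the algorithm see all users at once.

**Theorem 2.** *Assume the OV hypothesis. For all $\varepsilon,\delta\in(0,1)$ and every integer $a\ge1$, there is a constant $C$ with the following property. Let $D=D(N)$ and $K=K(N)$ be computable in time $O(N)$ and satisfy, for all large $N$,*
$$2K\le D\le N^{1/C},\qquad K\ge (D/K)^C\log N.\tag{1}$$
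*Consider inputs consisting of a matrix $B\in\mathbb Q^{D\times N}$ with $O(\log N)$-bit entries and $N^a$ masks with $K$ ones each. No randomized algorithm with running time $O(N^{a+1-\delta})$ returns, for each mask with probability at least $2/3$, a set of loss $(1-\varepsilon)eD/K$.*

*In particular, no data structure with preprocessing time $O(N^a)$ and query time $O(N^{1-\delta})$ achieves this loss.*

Since $D\le N^{1/C}$, a fixed polynomial factor in $D$ can be added to either time bound at the cost of a larger $C$.

The reduction turns vectors $x$ into masks, and vectors $y$ into collections of unit-norm items. If $x$ is orthogonal to some $y$, then the $K$ coordinates selected by its mask have an orthonormal basis made of items, so the optimum is 1. Otherwise, we arrange for the masked items to behave like independent random vectors of squared length $K/D$. The expected squared volume of $K$ such vectors in $\mathbb R^K$ is
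$$\Big(\frac KD\Big)^K\frac{K!}{K^K}\approx\Big(\frac K{eD}\Big)^K.$$
The difficulty is that the items cannot be independent, since many of them must be exactly orthogonal. We must show that no choice of $K$ items gains a constant factor per item from these dependencies.

### 3.1 Words and claims

We first convert OV into a combinatorial problem with a gap.

**Definition 2.** Fix $P$ positions and an alphabet of $q\ge2$ symbols. A *word* is a function $c:[P]\to[q]$. A *claim* is a function $g$ from a nonempty subset of $[P]$ to $[q]$. The *agreement* of $g$ with $c$ is the fraction of the domain of $g$ on which $g=c$. A family of claims *tiles* $c$ if some of its members have agreement 1 with $c$ and have domains that partition $[P]$.

**Proposition 1.** *For every $\gamma>0$ there is a constant $A$ such that the following holds for all $\eta\in(0,1/2]$ and $h\ge A\log(1/\eta)$. There are integers $q,Q\le\eta^{-A}$ and $P\le\eta^{-A}h$, a word $c_x$ for each $x\in\{0,1\}^h$, and a family $\mathcal G_y$ for each $y\in\{0,1\}^h$. Each family has at most $Q2^{\gamma h}$ claims, all with domains of size $P/Q$, and:*

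1. *if $\langle x,y\rangle=0$, then $\mathcal G_y$ tiles $c_x$;*
2. *otherwise, every claim in $\mathcal G_y$ has agreement at most $\eta$ with $c_x$.*

*The word $c_x$ is computable in time $\mathrm{poly}(\eta^{-A}h)$, and $\mathcal G_y$ in time $2^{\gamma h}\mathrm{poly}(\eta^{-A}h)$.*

For MIPS, a single correct claim would suffice. A determinant needs every selected coordinate to be covered, which is why we ask for a tiling.

### 3.2 From claims to items

Suppose for now that $K=Pk$ and $D=Pd$, and identify the features with $[P]\times[d]$. Draw independent uniform $k$-subsets $S_1,\dots,S_q$ of $[d]$, one for each symbol. For a claim or word $g$, define
$$\mathrm{supp}(g)=\{(\pi,j):\ \pi\text{ is in the domain of }g,\ j\in S_{g(\pi)}\}.$$
The mask $W_c$ selects the features in $\mathrm{supp}(c)$. For each claim $g$, we independently draw a random orthonormal basis of the coordinate subspace $\mathbb R^{\mathrm{supp}(g)}$. Its vectors become items *labelled* $g$.

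A tiling of $c$ then gives an orthonormal basis of $\mathbb R^{\mathrm{supp}(c)}$. For a general set of items, the expected determinant has an exact combinatorial meaning. Suppose the set has $k_g$ items labelled $g$. Its expected determinant equals the probability that independent uniform $k_g$-subsets of the sets $\mathrm{supp}(g)$ are pairwise disjoint and lie in $\mathrm{supp}(c)$. The next lemma bounds this probability at a single position, where the symbol of $c$ is $\sigma_0$.

**Lemma 1.** *Let $0<\zeta\le1/20$, $\rho=d/k\ge2$ and $k\ge(10q\rho/\zeta)^3$. With probability at least $0.9$, the sets $S_1,\dots,S_q$ have the following property. Take any $\sigma_0\in[q]$ and any nonnegative integers $k_1,\dots,k_q$ with sum $t\le k$. If the $J_\sigma\subseteq S_\sigma$ are independent uniform subsets of sizes $k_\sigma$, then*
$$\Pr[\text{the }J_\sigma\text{ are pairwise disjoint and lie in }S_{\sigma_0}]\le\Big(\frac{e^{6\zeta}}{e\rho}\Big)^k\Big(\frac\rho\zeta\Big)^{k-t}(e\rho)^{k_{\sigma_0}}.\tag{2}$$

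This is where the condition $K\le D/2$ matters. Taking many elements from one wrong symbol helps, because they cannot collide with each other. It also hurts, because they exhaust that symbol's overlap with $S_{\sigma_0}$. When $\rho\ge2$, the second effect offsets the first.

Combining Lemma 1 with concentration on the orthogonal group controls all sets simultaneously. After padding to remove the divisibility assumptions, we obtain the following.

**Proposition 2.** *Let $0<\zeta\le1/20$, $n=D/K\ge2$ and $\eta=\zeta/(3n)$. Let $\mathcal G$ be a nonempty family of claims with domains of size $P/Q$, and suppose that*
$$N\ge K(|\mathcal G|+1),\qquad K\ge2P(10qn/\zeta)^3,\qquad K\ge200\,Qn\zeta^{-4}\log N.\tag{3}$$
*In randomized time $N\,\mathrm{poly}(D,\log N)$ one can construct $N$ items in $\mathbb Q^D$ with $O(\log K)$-bit entries, each labelled by at most one claim. The construction also gives a $\mathrm{poly}(D)$-time map from words $c$ to masks $W_c$ with $K$ ones. With probability at least $0.8$, every word $c$ satisfies:*

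1. *if $\mathcal G$ tiles $c$, then $\mathrm{OPT}(W_c)\ge1/2$;*
2. *if $|Y|=K$ and every label occurring in $Y$ has agreement at most $\eta$ with $c$, then under $W_c$,*
$$\det(\widehat L_Y)\le\theta:=\Big(\frac{e^{12\zeta}}{en}\Big)^K.$$

We always take $\zeta=\varepsilon/20$. Since $1/(1-\varepsilon)\ge e^{20\zeta}$ and $K\ge\zeta^{-3}$, a set of loss $(1-\varepsilon)en$ in case 1 has
$$\det(\widehat L_Y)\ge\tfrac12e^{8\zeta K}\theta\ge4\theta.\tag{4}$$

### 3.3 Runtime of the reduction

*Proof of Theorem 2.* Let $c_0\ge1$ be the constant that the OV hypothesis provides for $\delta/(3a)$. Set $\gamma=\delta/(8c_0a)$ and let $A$ be given by Proposition 1. These constants depend only on $\delta$ and $a$. We choose $C$ large in terms of them and $\varepsilon$, and suppose that the algorithm in the theorem exists.

Given an OV instance of size $M$, put $N=\lceil M^{1/a}\rceil$. Pad the vectors with zeros to length $h=\lceil c_0a\log N\rceil$, so that $2^{\gamma h}\le N^{\delta/4}$. Let $n=D/K$ and $\eta=\zeta/(3n)$.

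Because $n\ge2$, we have $\eta^{-A}\le n^{O(1)}$, with an exponent independent of $C$. Because $n\le N^{1/C}$, the requirement $h\ge A\log(1/\eta)$ holds for large $C$. Proposition 1 then gives $q,Q\le n^{O(1)}$ and $P\le n^{O(1)}\log N$. For large $C$, condition (1) therefore implies the last two inequalities in (3), and also $\eta^{-A}h\le K$.

Split the second list into blocks of at most $\lfloor N^{1-\delta/2}\rfloor$ vectors. For one block, let $\mathcal G$ be the union of its families $\mathcal G_y$. Then
$$K(|\mathcal G|+1)\le2KQN^{1-\delta/4}\le2N^{1-\delta/4+2/C}\le N,$$
so Proposition 2 applies. Run the algorithm on the resulting items and the masks $W_{c_x}$, for all $x$ in the first list, repeating masks to reach $N^a$. Evaluate the determinant of each returned set. Accept the block if one of them exceeds a fixed rational number between $2\theta$ and $3\theta$.

If no vector in the block is orthogonal to any $x$, we accept with probability at most $0.2$. Otherwise, by (4), we accept with probability at least $0.8\cdot2/3=8/15$. A majority vote over $O(\log M)$ independent repetitions thus classifies all blocks correctly with high probability.

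One repetition takes time $N^a\,\mathrm{poly}(D)+O(N^{a+1-\delta})$, which is $O(N^{a+1-\delta})$ for large $C$. The total time is
$$O\big(MN^{-1+\delta/2}\cdot N^{a+1-\delta}\log M\big)=O\big(M^{2-\delta/(2a)}\log M\big).$$
This contradicts the choice of $c_0$. ∎

## 4 Scope of the bound

### 4.1 An unconditional bound for pools

Recommendation pipelines often shortlist items before personalizing. For such shortlists, Proposition 2 gives a lower bound that needs no hypothesis and allows unlimited computation.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a $C$ such that, whenever $D\ge2K$ and $K\ge(D/K)^C$, some finite collection of items in $\mathbb R^D$ has the following property. Every pool that contains a set of loss $(1-\varepsilon)eD/K$ for each mask has at least $\exp\big(K/(D/K)^C\big)$ items.*

At a fixed ratio $D/K\ge2$, the required pool size therefore jumps from $O(D^2)$ to $2^{\Omega(D)}$ at loss $eD/K$.

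### 4.2 Smaller sets

The lower bound on $K$ in (1) cannot be dropped. To see this, we combine the batch MIPS method of Chen (2018) with a design iteration in the style of Wynn (1970) and the rounding of Nikolov (2015).

**Theorem 4.** *For every $\gamma\in(0,1)$ there is a $\delta>0$ such that, if $2\log N\le D\le N^\delta$, any batch of $N$ customization matrices can be answered with loss $3e(D/\log N)^\gamma$ in $O(N^{2-\delta})$ arithmetic operations.*

Suppose that $K<(D/K)^C\log N$ for some fixed $C$. Then $D/\log N<(D/K)^{C+1}$, and the choice $\gamma=1/(2C+2)$ gives loss $3e\sqrt{D/K}$. This is at most half of $eD/K$ once $D/K\ge36$. Thus, for batches, the second condition in (1) has the right form, and $C$ must grow as $\delta\to0$.

## 5 Conclusion

Under SETH and in the range (1), the best per-item loss for customized MAP inference with polynomial preprocessing and $O(N^{1-\delta})$ query time is $eD/K$, up to a factor arbitrarily close to 1. In the worst case, a MIPS index is then no better than a small fixed pool, and masks are as hard as general customization matrices. Stronger guarantees in this range will need assumptions on the data.

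The results are asymptotic and do not apply to the experiments of Han and Gillenwater (2020), where $K$ is a small constant. We have not determined the threshold for $K>D/2$, or for smaller sets when users must be answered one at a time.

## Supplement

### A Proof of Theorem 1

For a probability vector $p$ on the items, let $U=\sum_ip_i\boldsymbol b_i\boldsymbol b_i^\top$ and $\Phi(U)=e_K(WUW^\top)$. By Cauchy–Binet,
$$\Phi(U)=\sum_{|Y|=K}\det(\widehat L_Y)\prod_{i\in Y}p_i.$$
Hence $K$ independent draws from $p$ have expected Gram determinant $K!\,\Phi(U)$.

Given that the first $j$ draws form a set $Y$, the conditional expectation is $\det(\widehat L_Y)\,(K-j)!\,e_{K-j}(\Pi WUW^\top\Pi)$. Here $\Pi$ projects onto the orthogonal complement of $\{W\boldsymbol b_i\}_{i\in Y}$. The method of conditional expectations therefore finds a set with
$$\det(\widehat L_Y)\ge K!\,\Phi(U),\tag{5}$$
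using a number of operations polynomial in $D$ and the support size of $p$.

Assume that $B$ has rank $D$; otherwise work in its column span, which only improves the bound. Khachiyan's (1996) algorithm finds, in $N\,\mathrm{poly}(D,\log N)$ operations, a $p$ with $\boldsymbol b_i^\top U^{-1}\boldsymbol b_i\le(1+1/K)D$ for all $i$. Carathéodory elimination reduces its support to $O(D^2)$ items without changing $U$. This support is the pool.

For any $K$-set $Y$, put $V=U^{-1/2}B_{:Y}$ and $H=U^{1/2}W^\top WU^{1/2}$. Eigenvalue interlacing and Hadamard's inequality give
$$\det(\widehat L_Y)=\det(V^\top HV)\le e_K(H)\det(V^\top V)\le e\,D^K\Phi(U).\tag{6}$$
Since $K!\ge e(K/e)^K$, inequalities (5) and (6) give loss $eD/K$. ∎

### B Proof of Proposition 1

We use two standard constructions.

**Multiplication codes.** Fix a prime $p\ge17$ and let $F=\mathbb F_{p^2}$. For every $b\ge1$, one can construct the following in time $\mathrm{poly}(b)$:

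- a linear map $E:F^b\to F^R$, with $b\le R\le72b$, that copies its input to the first $b$ coordinates;
- a linear code $\mathcal C\subseteq F^R$ of relative distance at least $1/2$ that contains the coordinatewise product of any two vectors in the image of $E$.

We recall why the constant 72 does not depend on $p$. Level $i\ge1$ of the tower of Garcia and Stichtenoth (1996) has genus $g\le p^i$, with $g=0$ for $i=1$. It has at least $(p-1)p^i$ rational places besides the place $\infty$. Take the least $i$ with $(p-1)p^i\ge8b$, so that $g\le8.5b$. Put $w=b+2g$ and $R=4w\le\min\{72b,(p-1)p^i\}$.

Evaluate the Riemann–Roch spaces $\mathcal L(w\infty)$ and $\mathcal L(2w\infty)$ at $R$ of these places. The first interpolates arbitrary values at $b$ places, because $w-b\ge2g-1$, and this gives $E$. A nonzero function in the second has at most $R/2$ zeros, and this gives $\mathcal C$. Generator matrices are computable in polynomial time (Shum et al., 2001).

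**Expanders.** There is an absolute constant $\Delta$ such that, for every $R$, one can construct in time $\mathrm{poly}(R)$ a $\Delta$-regular multigraph on $[R]$ whose transition matrix $H$ satisfies $\|H-\boldsymbol\xi\boldsymbol\xi^\top\|\le0.1$, where $\boldsymbol\xi=\boldsymbol 1/\sqrt R$ (see Hoory et al., 2006). As in Chen (2018), expander walks will reduce the error.

**Encoding.** Let $T\ge17$ be an integer that is large in terms of $\gamma$, and take a prime $p\in(T,2T]$. Put $u=\lceil10\log(1/\eta)\rceil$ and $v=\lceil h/(Tu)\rceil$. For large $A$ we have $h\ge Tu$, so $uv\le2h/T$. Let $(E_1,\mathcal C_1)$ and $(E_2,\mathcal C_2)$ be multiplication codes with message lengths $u$ and $v$. Call their block lengths $\ell$ and $R$.

Pad $x$ with zeros and cut it into $T$ arrays of shape $u\times v$. Encode each with $E_1\otimes E_2$, and let $\tilde x(i,r)\in F^T$ collect the $(i,r)$ entries of the results. Define $\tilde y$ in the same way, and set
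$$\mu^*(i,r)=\langle\tilde x(i,r),\tilde y(i,r)\rangle.$$
The columns of $\mu^*$ lie in $\mathcal C_1$ and its rows lie in $\mathcal C_2$. Each entry in the corner $[u]\times[v]$ counts at most $T<p$ common ones of $x$ and $y$. Thus $\mu^*$ vanishes on the corner exactly when $\langle x,y\rangle=0$. Let $\mathcal M$ be the set of all $\ell\times R$ arrays that have columns in $\mathcal C_1$, rows in $\mathcal C_2$, and a zero corner.

A position consists of a walk $r_1,\dots,r_\ell$ in the expander, counted with edge multiplicities, together with $\lambda\in F^\ell$ and $z\in(F^T)^\ell$. The alphabet is $F^\ell$, and
$$c_x(r,\lambda,z)=\big(\langle\tilde x(i,r_i),z_i\rangle\big)_{i\in[\ell]}.$$
The family $\mathcal G_y$ has one claim for each $\beta\in(F^T)^\ell$, $\mu\in\mathcal M$ and $\nu\in F^{\ell\times R}$. Its domain consists of the positions with $z_i=\beta_i+\lambda_i\tilde y(i,r_i)$ for all $i$. Its value at such a position is
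$$\big(\nu(i,r_i)+\lambda_i\mu(i,r_i)\big)_{i\in[\ell]}.$$

We have $q=|F|^\ell$, $Q=|F|^{T\ell}$ and $P=R\Delta^{\ell-1}qQ$. Since $\ell=O(\log(1/\eta))$, these satisfy the stated bounds for large $A$. The number of pairs $(\mu,\nu)$ is at most $|F|^{2\ell R}=2^{O(h\log T/T)}\le2^{\gamma h}$. Direct enumeration gives the time bounds.

**Orthogonal pairs.** On the domain indexed by $\beta$, coordinate $i$ of $c_x$ equals
$$\langle\tilde x(i,r_i),\beta_i\rangle+\lambda_i\mu^*(i,r_i).\tag{7}$$
If $\langle x,y\rangle=0$, then $\mu^*\in\mathcal M$. For each $\beta$, the claim with $\mu=\mu^*$ and $\nu(i,r)=\langle\tilde x(i,r),\beta_i\rangle$ has agreement 1. The domains for the $Q$ values of $\beta$ partition the positions, so $\mathcal G_y$ tiles $c_x$.

**Other pairs.** If $\langle x,y\rangle\ne0$, then $\mu-\mu^*\ne0$ for every $\mu\in\mathcal M$. A nonzero column of this difference has at least $\ell/2$ nonzero entries. Hence at least $\ell/2$ rows are nonzero, and each of these has at least $R/2$ nonzero entries.

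Let $\Lambda_i$ be the diagonal matrix whose $r$-th entry is $1/|F|$ if $\mu(i,r)\ne\mu^*(i,r)$, and 1 otherwise. Where the two arrays differ, only one value of $\lambda_i$ makes coordinate $i$ of the claim equal to (7). The agreement is therefore at most
$$\boldsymbol\xi^\top\Lambda_1H\Lambda_2H\cdots\Lambda_\ell H\boldsymbol\xi\le\prod_i\|\Lambda_iH\|.$$
Every factor is at most 1. For a nonzero row, $\|\Lambda_iH\|\le\|\Lambda_i\boldsymbol\xi\|+0.1\le0.81$. So the agreement is at most $0.9^\ell\le e^{-u/10}\le\eta$. ∎

### C Proof of Lemma 1

The intersection size of two of the sets is hypergeometric with mean $k/\rho$. By the Chernoff bound for sampling without replacement, all pairwise intersections have size at most $(1+\zeta)k/\rho$, except with probability $q^2e^{-\zeta^2k/(3\rho)}\le1/20$.

Fix $\sigma_0$ and $k_1,\dots,k_q$. Condition on $S_{\sigma_0}$ and on the sizes $m_\sigma=|S_\sigma\cap S_{\sigma_0}|$, and suppose that $m_\sigma\le(1+\zeta)k/\rho$ for all $\sigma\ne\sigma_0$. We average the left side of (2) over the remaining randomness in the sets.

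The set $J_\sigma$ lies in $S_{\sigma_0}$ with probability $(m_\sigma)_{k_\sigma}/(k)_{k_\sigma}$. Given that all of them do, they are independent uniform subsets of $S_{\sigma_0}$. They are then disjoint with probability $(k)_t/\prod_\sigma(k)_{k_\sigma}$. So the average equals
$$(k)_t\prod_\sigma\frac{(m_\sigma)_{k_\sigma}}{(k)_{k_\sigma}^2}.\tag{8}$$
This is zero unless $k_\sigma\le m_\sigma$ for all $\sigma$.

For $\sigma\ne\sigma_0$, $m=m_\sigma$ and $0\le i<m$, we claim that
$$\frac{m-i}{(k-i)^2}\le\frac{e^{3\zeta}}d.\tag{9}$$
If $m\le k/2$, then $(k-i)^2\ge k^2(1-2i/k)\ge k^2(1-i/m)$. The left side of (9) is thus at most $m/k^2\le(1+\zeta)/d$.

If $m>k/2$, then $d<2(1+\zeta)k$. Also, $\rho\ge2$ gives $k-m\ge(1-\zeta)k/2$. Since $(k-i)^2\ge4(k-m)(m-i)$, the left side of (9) is at most
$$\frac1{2(1-\zeta)k}\le\frac{1+\zeta}{(1-\zeta)d}\le\frac{e^{3\zeta}}d.$$
This proves (9).

Write $z=k_{\sigma_0}$. The factor of (8) for $\sigma_0$ is $1/(k)_z\le(e/k)^z=(e\rho/d)^z$. With $j=k-t$, we also have
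$$(k)_t=\frac{k!}{j!}\le e^{2\zeta k}(k/e)^k(\zeta k)^{-j},$$
using $k!\le ek(k/e)^k\le e^{\zeta k}(k/e)^k$ and $(\zeta k)^j/j!\le e^{\zeta k}$. Therefore (8) is at most
$$e^{5\zeta k}(k/e)^k(\zeta k)^{-j}d^{-t}(e\rho)^z=\Big(\frac{e^{5\zeta}}{e\rho}\Big)^k\Big(\frac\rho\zeta\Big)^j(e\rho)^z.$$

By Markov's inequality, the probability that the intersection bounds hold but (2) fails for this choice is at most $e^{-\zeta k}$. There are at most $q(k+1)^q$ choices. Since $\zeta k\ge20qk^{2/3}$, their total failure probability is at most $1/20$. ∎

### D Proof of Proposition 2

**Construction.** Put
$$k=\lfloor K/P\rfloor,\qquad K'=Pk,\qquad d=\lfloor nk\rfloor,\qquad\rho=d/k,\qquad s=K'/Q.$$
By (3), we have $k\ge(10qn/\zeta)^3$, $\max\{2,e^{-\zeta}n\}\le\rho\le n$, and $s\ge100n\zeta^{-4}\log N$.

Apply the construction of Section 3.2 on $[P]\times[d]$. The items labelled $g$ are the columns of an independent Haar-distributed $O_g\in SO(s)$, with rows indexed by $\mathrm{supp}(g)$. Add $K-K'$ extra features that every mask selects, and add the coordinate vector of each as an unlabelled item. This uses $Pd+K-K'\le D$ features and at most $N$ items. Pad with zero rows and columns.

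Every mask has exactly $K$ ones, so $\det(\widehat L_Y)$ is the square of a $K\times K$ minor of $B$. It vanishes unless $Y$ consists of all the extra coordinate vectors and $K'$ labelled items. In that case it equals $\det(X)^2$, where $X$ is the $K'\times K'$ matrix of those labelled items restricted to $\mathrm{supp}(c)$. A tiling yields an orthogonal $X$, which proves part 1 before rounding.

For part 2, assume that $S_1,\dots,S_q$ satisfy the conclusion of Lemma 1. Fix a word $c$ and a set $Y$ of $K'$ labelled items whose labels all have agreement at most $\eta$ with $c$.

**Step 1: determinants as probabilities.** For a Haar-distributed $O\in SO(s)$ and index sets with $|J|=|J'|=|V|$,
$$\mathbb E[\det O_{JV}\det O_{J'V}]=\boldsymbol 1[J=J']\Big/\binom s{|V|}.\tag{10}$$
This is immediate if $|V|=s$. If $|V|<s$, the law of $O_{:V}$ is invariant under row permutations and row sign changes, and its squared maximal minors sum to 1. These facts give (10).

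Let $Y'\subseteq Y$, and let $Y_g$ be its items labelled $g$. Expand $\det(X_{:Y'}^\top X_{:Y'})$ by Cauchy–Binet, and expand each minor by Laplace's formula along the column groups $Y_g$. By independence and (10), all cross terms have mean zero. The remaining terms contribute $\prod_g\binom s{|Y_g|}^{-1}$ for each tuple of pairwise disjoint sets $J_g\subseteq\mathrm{supp}(g)\cap\mathrm{supp}(c)$ with $|J_g|=|Y_g|$. Hence
$$\mathbb E\det(X_{:Y'}^\top X_{:Y'})=\Pr[\text{the }J_g\text{ are pairwise disjoint and lie in }\mathrm{supp}(c)],\tag{11}$$
where the $J_g$ are now independent uniform $|Y_g|$-subsets of $\mathrm{supp}(g)$.

**Step 2: splitting by position.** Condition on the number of elements that each $J_g$ has at each position. The pieces at different positions are then independent. If some position receives more than $k$ elements, the event in (11) is impossible.

Otherwise, consider one position $\pi$. The pieces from claims with $g(\pi)=\sigma$ must be disjoint. Given that they are, their union is a uniform subset of $S_\sigma$ of known size, independently for each $\sigma$. So (2), with $\sigma_0=c(\pi)$, bounds the probability of success at $\pi$. Multiplying over positions bounds the conditional probability by
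$$\Big(\frac{e^{6\zeta}}{e\rho}\Big)^{K'}\Big(\frac\rho\zeta\Big)^{K'-|Y'|}(e\rho)^{\sum_gZ_g},$$
where $Z_g$ counts the elements of $J_g$ at positions where $g$ agrees with $c$.

Now remove the conditioning. The $Z_g$ are independent and hypergeometric, with success fraction at most $\eta$. A convex function of a hypergeometric variable has expectation at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Thus $\mathbb E(e\rho)^{Z_g}\le(1+\eta e\rho)^{|Y_g|}\le e^{\zeta|Y_g|}$, and
$$\mathbb E\det(X_{:Y'}^\top X_{:Y'})\le\Big(\frac{e^{7\zeta}}{e\rho}\Big)^{K'}\Big(\frac\rho\zeta\Big)^{K'-|Y'|}.\tag{12}$$

**Step 3: concentration.** Let $\tau=\zeta^2/\rho$ and $f(X)=\log\det(X^\top X+\tau I)$. Expanding in principal minors and using (12) gives
$$\mathbb Ee^{f(X)}=\sum_{Y'\subseteq Y}\tau^{K'-|Y'|}\,\mathbb E\det(X_{:Y'}^\top X_{:Y'})\le\Big(\frac{e^{7\zeta}(1+\zeta)}{e\rho}\Big)^{K'}.$$
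By Jensen's inequality, $\mathbb Ef\le K'(8\zeta-\log(e\rho))$.

The gradient of $f$ is $2X(X^\top X+\tau I)^{-1}$, whose singular values are at most $\tau^{-1/2}$. So $f$ is $\sqrt{K'/\tau}$-Lipschitz in the Frobenius norm. The entries of $X$ are zeros or distinct entries of the matrices $O_g$, so $f$ has the same Lipschitz bound as a function of $(O_g)_g$.

We apply Theorem 5.17 of Meckes (2019). It concerns a function of independent Haar matrices in $SO(s)$ that is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Such a function exceeds its mean by $t$ with probability at most $\exp(-(s-2)t^2/(24L^2))$. With $t=\zeta K'$, this gives
$$\Pr\big[f>K'(9\zeta-\log(e\rho))\big]\le\exp\Big(-\frac{(s-2)\zeta^4K'}{24\rho}\Big)\le N^{-3K'}.$$
There are at most $N^{K'}$ sets and $q^P\le N^{K'}$ words. So the bound on $f$ holds for all relevant pairs $(Y,c)$, except with probability $N^{-K'}$.

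**Step 4: finite precision.** Replace each entry of each $O_g$ by a dyadic rational within $K^{-3}$ of it. Such approximations can be sampled by orthonormalizing Gaussian matrices generated to $O(\log N)$ bits and fixing the sign of the determinant. This takes the stated time, with total failure probability at most $0.01$.

Rounding changes $X$ by at most $K^{-2}$ in Frobenius norm. For a tiling, it leaves $\det(X)^2\ge(1-K^{-2})^{2K}\ge1/2$. In part 2, it changes $f$ by at most $1\le\zeta K'$, since $1/\tau\le K$. Therefore
$$\det(X)^2\le e^{f(X)}\le\Big(\frac{e^{10\zeta}}{e\rho}\Big)^{K'}\le\Big(\frac{e^{11\zeta}}{en}\Big)^{K'}\le\Big(\frac{e^{12\zeta}}{en}\Big)^K.$$
The last step uses $K-K'\le K/k$ and $\log(en)\le\zeta k$. The total failure probability is at most $0.1+0.01+N^{-K'}<0.2$. ∎

### E Proof of Theorem 3

Let $n=D/K$, $\zeta=\varepsilon/20$ and $\eta=\zeta/(3n)$. Put
$$q=\lceil2/\eta\rceil,\qquad P=\lfloor K/n^{C/2}\rfloor,\qquad m=\lceil\exp(K/n^C)\rceil.$$
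Two uniformly random words agree on more than $\eta P$ positions with probability at most $e^{-\eta P/6}$. For large $C$ this is below $m^{-2}$. So there are $m$ words whose pairwise agreements are at most $\eta$.

Regard these words as claims with $Q=1$, and set $N=K(m+1)$. Since $K\ge n^C$ and $n\ge2$, condition (3) holds for large $C$. Fix a successful outcome of Proposition 2.

A pool with fewer than $m$ items contains no item labelled $c$, for one of the $m$ words $c$. Under $W_c$, every $K$-subset of the pool has determinant at most $\theta$. But the claim $c$ tiles the word $c$, so by (4) none of these subsets has loss $(1-\varepsilon)en$. ∎

### F Proof of Theorem 4

Let $\omega=D/\log N\ge2$ and $\beta=\omega^\gamma$.

**Batched search.** Given $N$ positive semidefinite matrices $G$, we first show how to find, for each one, an item that maximizes $\boldsymbol b^\top G\boldsymbol b$ within a factor $\beta$.

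Let $\lambda$ be a small absolute constant, take $\delta\le\lambda$, and put $t=\lfloor\lambda\log N/\log\omega\rfloor\ge1$. The number of monomials of degree at most $2t$ in $D$ variables is
$$\binom{D+2t}{2t}\le\Big(e+\frac{e\,\omega\log\omega}\lambda\Big)^{2t}\le N^{O(\lambda\log(1/\lambda))}\le N^{0.05}.$$
Split the items into groups of at most $m=\lfloor\beta^t\rfloor$ items, and note that $N^{\gamma\lambda/2}/2\le m\le N^\lambda$. Score a group by $\sum_i(\boldsymbol b_i^\top G\boldsymbol b_i)^t$. The best item in the highest-scoring group is within a factor $m^{1/t}\le\beta$ of the maximum.

Each score is an inner product, in dimension at most $N^{0.05}$, of a vector depending only on $G$ and a vector depending only on the group. These vectors take $N^{1.05}\mathrm{poly}(D)$ operations to form. Coppersmith (1982) multiplies an $r\times r^{0.17}$ matrix by an $r^{0.17}\times r$ matrix in $r^2\,\mathrm{polylog}(r)$ operations. Using $O(m)$ such products with $r=\lceil N/m\rceil$, we obtain all scores in $(N^2/m)\,\mathrm{polylog}(N)$ operations. Scanning the winning groups costs $Nm\,\mathrm{poly}(D)$.

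**Improving the design.** For each user, start from the matrix $U$ of Supplement A. If $\Phi(U)=0$, then $\mathrm{OPT}(W)=0$ by (6), and any set will do. Otherwise let $G=\nabla\log\Phi(U)$, which is positive semidefinite, and obtain an item $\boldsymbol b$ from the batched search.

If $\boldsymbol b^\top G\boldsymbol b\ge3K$, replace $U$ by $(U+\boldsymbol b\boldsymbol b^\top/K)/(1+1/K)$ and repeat. Since $\Phi$ is affine along rank-one directions, this multiplies $\Phi(U)$ by at least $4/e$. By (5) and (6), $\Phi(U)$ starts at no less than $\mathrm{OPT}(W)/(eD^K)$ and never exceeds $\mathrm{OPT}(W)$. So every user stops within $O(K\log D)$ rounds.

When a user stops, all items satisfy $\boldsymbol b_i^\top G\boldsymbol b_i\le3\beta K$. Let $U^*=\sum_{i\in Y^*}\boldsymbol b_i\boldsymbol b_i^\top$ for an optimal set $Y^*$. The function $\Phi^{1/K}$ is homogeneous of degree one, and it is concave on positive semidefinite matrices (Gårding, 1959). Hence
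$$\mathrm{OPT}(W)^{1/K}=\Phi(U^*)^{1/K}\le\Phi(U)^{1/K}\,\frac{\mathrm{tr}(GU^*)}K\le3\beta K\,\Phi(U)^{1/K}.$$
Rounding by (5) gives loss $3e\beta$. The total cost is $N^{2-\gamma\lambda/2}\mathrm{poly}(D)$, which is $O(N^{2-\delta})$ for small enough $\delta$. ∎
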